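# Attainable Random Returns in Distributional LQR and Globally Optimal Mean–Variance Control by Dynamic Linear Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean–variance design for the discounted linear quadratic regulator (LQR) is non-convex, and the available algorithm guarantees only stationarity over static gains. We solve the problem globally over linear time-invariant state-feedback controllers of unrestricted order. We assume a stabilizable plant, positive definite weights, and i.i.d. symmetric disturbances with positive definite covariance and finite fourth moments. The main step is to determine which random returns such controllers can approach. They are exactly the block Toeplitz quadratic forms in the scaled disturbances that dominate the cost of a controller that knows the future. This set is convex. Its finite sections give semidefinite programs whose error at level $N$ is $O(\gamma^N)$, where $\gamma$ is the discount factor, also for the worst initial state in a polytope or an ellipsoid. For a plant with $n$ states, level $N$ yields a controller of order $n(N+2)$ that is stable in the discounted sense. Stabilizing controllers of higher order approach the same value. We also show that static gains can be worse than dynamic controllers by an unbounded factor. Under Gaussian noise, however, no controller in the class has variance below one quarter of that of the LQR started at the origin, and this constant is sharp.

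## 1 Introduction

The linear quadratic regulator (LQR) minimizes the mean of a cumulative quadratic cost. Under random disturbances this cost is a random variable, called the random return. A user who runs the system only once may care about its spread as much as its mean. Distributional LQR (Wang et al. 2025) describes the return produced by a given static gain. Teng, Wang and Gao (2026) computed its variance in closed form and proposed minimizing a weighted sum of mean and variance over stabilizing static gains.

Their algorithm drives the gradient of a penalized objective to zero. It does not indicate how far the result is from the best possible, and they leave the worst case over initial states as an open direction. The usual remedy for non-convexity is to allow dynamic controllers and use the Youla parametrization. This alone is not enough, because the mean–variance objective remains non-convex in the Youla parameter (Section 6). We therefore ask:

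> *Which random returns can linear feedback produce, and how can the best of them in mean and variance be found?*

We answer both parts for linear time-invariant state feedback of any finite order. The idea is to use the return itself as the decision variable. Mean and variance are convex functions of the return, so the difficulty lies in describing the returns that some controller can realize.

### 1.1 Contributions

All results hold under Assumption 1: a stabilizable plant, positive definite weights, and nondegenerate i.i.d. symmetric noise with finite fourth moments.

1. We describe the closure of the set of attainable returns by explicit linear matrix inequalities (LMIs) with no controller variables (Theorem 1 and Corollary 1). Every strict solution of the $N$-th LMI is matched exactly by a controller of order $n(N+2)$ that is stable in the discounted sense.

2. We obtain the global mean–variance optimum over stabilizing controllers from convex programs whose values $J_N$ satisfy
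$$J_N\le J^\star\le J_N+4\alpha\gamma^NJ_N^2,$$
where $\alpha$ is the weight on the variance (Theorem 2). This covers the worst case over any compact set of initial states. When the order is free, there are no suboptimal local minima (Proposition 2).

3. We show that static gains can lose an unbounded factor whenever some initial state cannot be steered to zero in one step (Theorem 3). For Gaussian and certain heavier-tailed disturbances, we prove the sharp variance floor stated in the abstract (Theorem 4).

We do not solve the problem for an order fixed in advance. For static gains our programs give lower bounds only. Nonlinear and time-varying controllers are not considered.

### 1.2 Related work

Control of the cost variance goes back to Sain (1966). Bijl et al. (2016) derived the variance in continuous time and minimized it by gradient descent. Vladimirov and Petersen (2012) gave necessary conditions and a homotopy method for the mean and variance per unit time. Their criterion combines the $\mathcal H_2$ and $\mathcal H_4$ norms. It does not involve the initial state and is convex in the closed-loop response. Other tractable designs change the criterion, using exponential costs (Jacobson 1973), predictive variances (Tsiamis et al. 2020), or upper bounds on conditional value-at-risk (Chapman and Lessard 2021). For finite Markov decision processes, mean–variance optimization is NP-hard (Mannor and Tsitsiklis 2011). The closest work is Teng, Wang and Gao (2026), whose variance formula is the static case of Proposition 1.

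Several of our tools are classical. Convexifying time-invariant quadratic forms by long delays is due to Yakubovich (1992) and Megretski and Treil (1993), and we use their argument in Proposition 2. Comparison with the noncausal optimum is standard in $\mathcal H_\infty$ and regret-optimal control (Hassibi et al. 1999; Sabag et al. 2021). Our realization step extends a partial isometry, as in the matching of Markov parameters and covariances (Mullis and Roberts 1976; King et al. 1988) and in relaxed commutant lifting (Foias et al. 2002). Norm-based synthesis needs only an upper bound on the cost. Since variance is not monotone in the return, we need equality, and we need it with the given number of inputs.

The matrix inequality behind Theorem 4 is a form of the fact that triangular truncation has norm $\sqrt2$ on the Schatten class $S_4$ (Neuwirth and Ricard 2011). Long (2026) treats general exponents, and the extremal functions go back to Gohberg and Krupnik (1968). We claim only the consequence for feedback design.

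Section 2 sets up the problem and Section 3 characterizes the attainable returns. Section 4 solves the design problem. Section 5 studies the limits of variance reduction, Section 6 works out an example, and Section 7 concludes.

## 2 Preliminary and problem statement

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\rho$ for the spectral radius, and $e_i$ for the standard basis vectors. The symbols $\succeq$ and $\succ$ refer to the semidefinite order. Sequences vanish at negative indices.

Consider the system and return
$$x_{t+1}=Ax_t+Bu_t+v_t,\quad x_0=x,\qquad G=\sum_{t\ge0}\gamma^t\,(x_t^\top Qx_t+u_t^\top Ru_t), \tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $m\ge1$ and $\gamma\in(0,1)$. The following assumption is in force throughout.

**Assumption 1.** The pair $(A,B)$ is stabilizable and $Q,R\succ0$. The $v_t$ are independent copies of a random vector $w$ that has the same law as $-w$, has covariance $\Sigma\succ0$, and satisfies $\mathbb E|w|^4<\infty$.

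### 2.1 Canonical discounted LQR

Put $\bar A=\sqrt\gamma A$, $\bar B=\sqrt\gamma B$, $\bar x_t=\gamma^{t/2}x_t$ and $\bar u_t=\gamma^{t/2}u_t$. Define the scaled disturbance by
$$d_0=x,\qquad d_t=\gamma^{t/2}v_{t-1}\quad(t\ge1). \tag{2}$$
Then (1) becomes
$$\bar x_t=\bar A\bar x_{t-1}+\bar B\bar u_{t-1}+d_t,\qquad G=\sum_{t\ge0}|z_t|^2,\qquad z_t=(Q^{1/2}\bar x_t,\,R^{1/2}\bar u_t). \tag{3}$$
We will also drive (3) by deterministic sequences $d$.

Let $P$ be the stabilizing solution of the Riccati equation
$$P=Q+\bar A^\top P\bar A-\bar A^\top P\bar B\,\Psi^{-1}\bar B^\top P\bar A,\qquad \Psi=R+\bar B^\top P\bar B .$$
The LQR gain is $K_*=-\Psi^{-1}\bar B^\top P\bar A$. We set $F=\bar A+\bar BK_*$ and $W=\bar B\Psi^{-1/2}$, and recall that $\rho(F)<1$.

### 2.2 Distributional LQR under dynamic feedback

A *controller* $\mathcal K$ is a finite-dimensional system
$$\chi_{t+1}=A_c\chi_t+B_cx_t,\qquad u_t=C_c\chi_t+D_cx_t,\qquad \chi_0=0. \tag{4}$$
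Its order is $\dim\chi_t$, so static gains have order zero. Let $\mathcal A$ be the closed-loop matrix acting on $(x_t,\chi_t)$. We call $\mathcal K$ *stabilizing* if $\rho(\mathcal A)<1$. We call it *admissible*, or stable in the discounted sense, if $\sqrt\gamma\,\rho(\mathcal A)<1$. Scaling $\chi_t$ by $\gamma^{t/2}$ identifies the controllers (4) with time-invariant controllers for (3).

For an admissible controller, $z_t=\sum_{s\le t}T_{t-s}d_s$ with an exponentially decaying impulse response $T$. We define its *return matrices* by
$$H^{\mathcal K}_k=\sum_{j\ge0}T_j^\top T_{j+k}\in\mathbb R^{n\times n},\qquad k\ge0 .$$
For any bounded sequence $H=(H_k)_{k\ge0}$ with $H_0$ symmetric, let
$$q_H(d)=\sum_{s\ge0}d_s^\top H_0d_s+2\sum_{s>r\ge0}d_s^\top H_{s-r}d_r. \tag{5}$$
For $d$ as in (2), $\sum_s|d_s|$ has a finite fourth moment. Hence (5) converges absolutely almost surely and in $L^2$. Expanding the squares in (3) gives
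$$G^{\mathcal K}(x)=q_{H^{\mathcal K}}(d).$$

For a static gain $K$, put $A_K=A+BK$ and let $P_K=Q+K^\top RK+\gamma A_K^\top P_KA_K$. Then $H_k^K=\gamma^{k/2}P_KA_K^k$. In particular, the LQR has return matrices $H^*_k=PF^k$.

### 2.3 Problem statement

Given $\alpha\ge0$ and a nonempty compact set $\mathcal X\subset\mathbb R^n$, we seek
$$J^\star=\inf_{\mathcal K\ \text{stabilizing}}J(\mathcal K),\qquad J(\mathcal K)=\max_{x\in\mathcal X}\Big(\mathbb E[G^{\mathcal K}(x)]+\alpha\operatorname{Var}[G^{\mathcal K}(x)]\Big), \tag{6}$$
together with controllers that approach the infimum. Teng, Wang and Gao (2026) study the restriction of (6) to order zero and $\mathcal X=\{x\}$.

## 3 Attainable random returns

### 3.1 Mean and variance in terms of return matrices

Let $\beta=\gamma^2/(1-\gamma^2)$ and $X=xx^\top+\beta\Sigma$. For $0\le N\le\infty$, define
$$\mu(H,x)=x^\top H_0x+\frac{\gamma}{1-\gamma}\operatorname{tr}(H_0\Sigma),$$
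$$V_N(H,x)=\beta\operatorname{Var}[w^\top H_0w]+4\sum_{k=1}^N\gamma^k\operatorname{tr}(H_k^\top\Sigma H_kX). \tag{7}$$
As functions of $H$, the first is linear and the second is a convex quadratic form.

**Proposition 1.** *For bounded $H$ and $d$ as in (2), $q_H(d)$ has mean $\mu(H,x)$ and variance $V_\infty(H,x)$.*

**Proof.** Apart from the constant $x^\top H_0x$, the terms of (5) are
$$\gamma^sv_{s-1}^\top H_0v_{s-1},\qquad 2\gamma^{k/2}v_{k-1}^\top H_kx,\qquad 2\gamma^{r+k/2}v_{r+k-1}^\top H_kv_{r-1},$$
with $s,k,r\ge1$. The mean follows at once.

These terms are pairwise uncorrelated. For the first two types with $s=k$, this follows from symmetry. For two terms of the first type it follows from independence. In every other product of distinct terms, some $v_i$ occurs exactly once.

The variances of the three types are $\gamma^{2s}\operatorname{Var}[w^\top H_0w]$, $4\gamma^kx^\top H_k^\top\Sigma H_kx$ and $4\gamma^{2r+k}\operatorname{tr}(H_k^\top\Sigma H_k\Sigma)$. Summing them gives (7). ∎

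### 3.2 The clairvoyant cost

For a finitely supported sequence $d$, define the preview signal
$$p_t(d)=\sum_{k\ge1}W^\top(F^\top)^{k-1}Pd_{t+k},\qquad t\ge0 .$$
Any input can be written as $\bar u_t=K_*\bar x_t+\Psi^{-1/2}\eta_t$. Since $\rho(F)<1$, the trajectory $(\bar x,\bar u)$ is square summable exactly when $\eta$ is. The following completion of squares is standard.

**Lemma 1.** *For finitely supported $d$ and square summable $\eta$,*
$$\sum_{t\ge0}|z_t|^2=q_{H^*}(d)+2\sum_{t\ge0}\eta_t^\top p_t(d)+\sum_{t\ge0}|\eta_t|^2. \tag{8}$$

**Proof.** Let $y_t=\bar x_t-d_t$, so that $y_0=0$ and $y_{t+1}=F\bar x_t+W\eta_t$. The Riccati equation gives
$$|z_t|^2+y_{t+1}^\top Py_{t+1}=\bar x_t^\top P\bar x_t+|\eta_t|^2 .$$
Summing over $t$ yields
$$\sum_t|z_t|^2=\sum_t\big(|\eta_t|^2+d_t^\top Pd_t+2d_t^\top Py_t\big).$$
Substituting $y_t=\sum_{r<t}(F^{t-r}d_r+F^{t-r-1}W\eta_r)$ gives (8). ∎

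Identify sequences supported in $\{0,\dots,N\}$ with vectors in $\mathbb R^{n(N+1)}$. On this space, define symmetric matrices $\mathcal T_N(H)$ and $\mathcal C_N$ by
$$d^\top\mathcal T_N(H)d=q_H(d),\qquad d^\top\mathcal C_Nd=q_{H^*}(d)-\sum_{t\ge0}|p_t(d)|^2. \tag{9}$$
Thus $\mathcal T_N(H)$ is the block Toeplitz matrix with first block column $H_0,\dots,H_N$. The matrix $\mathcal C_N$ is obtained from one Riccati solution, and $\mathcal C_0=P$. Identity (8) now reads
$$\sum_{t\ge0}|z_t|^2=d^\top\mathcal C_Nd+\sum_{t\ge0}|\eta_t+p_t(d)|^2. \tag{10}$$
Hence $d^\top\mathcal C_Nd$ is the least cost achievable when all of $d$ is known at time zero. In particular, $\mathcal C_N\succeq0$.

### 3.3 Characterization of the attainable returns

No controller can beat the clairvoyant cost. The next theorem shows that, up to closure, this is the only restriction on the return matrices.

**Theorem 1.** *Under Assumption 1, the following hold.*

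1. *Every admissible controller satisfies $\mathcal T_N(H^{\mathcal K})\succeq\mathcal C_N$ for all $N\ge0$.*
2. *Suppose that $H_0=H_0^\top,H_1,\dots,H_N$ satisfy $\mathcal T_N(H)\succ\mathcal C_N$. Then some admissible controller of order $n(N+2)$ has $H_k^{\mathcal K}=H_k$ for $k=0,\dots,N$.*
3. *For every admissible $\mathcal K$ there are stabilizing controllers $\mathcal K_j$ with $\sup_k\|H_k^{\mathcal K_j}-H_k^{\mathcal K}\|\to0$.*

**Proof.** Part 1 follows from (10). Parts 2 and 3 are proved in Appendix A. ∎

Define the convex set
$$\mathcal H=\{H:\ H_0=H_0^\top,\ \ \mathcal T_N(H)\succeq\mathcal C_N\text{ for all }N\ge0\}.$$

**Lemma 2.** *Every $H\in\mathcal H$ satisfies $\|H_k\|\le\|H_0\|$ and*
$$0\le V_\infty(H,x)-V_N(H,x)\le4\gamma^N\mu(H,x)^2. \tag{11}$$
*If $H^j\in\mathcal H$ and $H_k^j\to H_k$ for each $k$, then $H\in\mathcal H$. In that case $q_{H^j}(d)\to q_H(d)$ in $L^2$, uniformly for $x$ in bounded sets.*

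**Proof.** From $\mathcal T_k(H)\succeq0$ we get $(a^\top H_kb)^2\le(a^\top H_0a)(b^\top H_0b)$ for all vectors $a,b$. This gives the norm bound. Writing $\Sigma$ and $X$ as sums of matrices of the form $aa^\top$ gives
$$\operatorname{tr}(H_k^\top\Sigma H_kX)\le\operatorname{tr}(H_0\Sigma)\operatorname{tr}(H_0X).$$
The difference in (11) is therefore at most
$$4\gamma^N\cdot\frac{\gamma}{1-\gamma}\operatorname{tr}(H_0\Sigma)\cdot\operatorname{tr}(H_0X).$$
Each of the last two factors is at most $\mu(H,x)$, because $\beta\le\gamma/(1-\gamma)$.

Each LMI is preserved under termwise limits, so $H\in\mathcal H$. Finally,
$$|q_{H^j}(d)-q_H(d)|\le2\sum_{s\ge r}\|H^j_{s-r}-H_{s-r}\|\,|d_s||d_r| .$$
The matrix norms here are uniformly bounded, so the right side tends to zero in $L^2$ by dominated convergence. It depends on $x$ only through $|x|$ and is nondecreasing in $|x|$, which gives uniformity. ∎

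**Corollary 1.** *A sequence $H$ is a termwise limit of return matrices of stabilizing controllers if and only if $H\in\mathcal H$. For each $x$, with the closure taken in $L^2$,*
$$\overline{\{G^{\mathcal K}(x):\mathcal K\text{ stabilizing}\}}=\{q_H(d):H\in\mathcal H\}. \tag{12}$$
*In particular, this closure is a convex set of random variables.*

**Proof.** Termwise limits lie in $\mathcal H$ by Theorem 1(1) and Lemma 2. Conversely, let $H\in\mathcal H$ and $N\ge1$. Replacing $H_0$ by $H_0+I/N$ adds $I/N$ to $\mathcal T_N(H)$ and makes the $N$-th LMI strict. By Theorem 1(2)–(3), some stabilizing controller matches $H_0,\dots,H_N$ to within $2/N$. This proves the first claim and, by Lemma 2, the inclusion $\supseteq$ in (12).

Now suppose that $G^{\mathcal K_j}(x)$ converges in $L^2$. The means are then bounded. Since $\Sigma\succ0$, the matrices $H_0^{\mathcal K_j}\succeq 0$ are bounded, and so are all $H_k^{\mathcal K_j}$. A subsequence converges termwise to some $H\in\mathcal H$. By Lemma 2, the $L^2$ limit is $q_H(d)$. ∎

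**Remark 1.** By (12), minimizing any convex $L^2$-continuous functional of the return over stabilizing controllers is a convex problem in $H$. The functional need not be monotone. The mean plus a positive multiple of the standard deviation is one further example.

## 4 Mean–variance optimal control

For $N\ge0$, consider the finite-dimensional convex program
$$J_N=\min_{H_0=H_0^\top,\,H_1,\dots,H_N}\ \max_{x\in\mathcal X}\big(\mu(H,x)+\alpha V_N(H,x)\big)\quad\text{s.t.}\quad\mathcal T_N(H)\succeq\mathcal C_N. \tag{13}$$
It is feasible, since $H^*$ satisfies the constraint. The minimum exists because the objective bounds $H_0$ and the constraint implies $\|H_k\|\le\|H_0\|$.

**Theorem 2.** *Under Assumption 1, for every $\alpha\ge0$, nonempty compact $\mathcal X$ and $N\ge0$,*
$$J_N\le J^\star\le J_N+4\alpha\gamma^NJ_N^2. \tag{14}$$
*If a strictly feasible point of (13) has objective value $\hat J$, the controller $\mathcal K$ of Theorem 1(2) satisfies*
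$$J^\star\le J(\mathcal K)\le\hat J+4\alpha\gamma^N\hat J^2.$$
*The stabilizing controllers of Theorem 1(3) satisfy $J(\mathcal K_j)\to J(\mathcal K)$.*

**Proof.** The return matrices of any stabilizing controller are feasible for (13), and $V_N\le V_\infty$. Proposition 1 therefore gives $J_N\le J^\star$.

Let $\mathcal K$ realize a strictly feasible point with value $\hat J$. The quantities $\mu$ and $V_N$ depend only on the matched matrices, and $0\le\mu\le\hat J$ on $\mathcal X$. Applying (11) to $H^{\mathcal K}\in\mathcal H$ gives $J(\mathcal K)\le\hat J+4\alpha\gamma^N\hat J^2$. Lemma 2 gives $J(\mathcal K_j)\to J(\mathcal K)$, and hence $J^\star\le J(\mathcal K)$.

Finally, take a minimizer of (13), add $\zeta I$ to $H_0$, and let $\zeta\downarrow0$. These points are strictly feasible and their values tend to $J_N$. This proves (14). ∎

### 4.1 Semidefinite formulation

The function maximized in (13) has the form $x^\top Y(H)x+\kappa(H)$, where
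$$Y(H)=H_0+4\alpha\sum_{k=1}^N\gamma^kH_k^\top\Sigma H_k .$$
The function $\kappa$ is convex and quadratic, and it involves the moments of $w$ up to order four. We may therefore minimize $\tau+\kappa(H)$ subject to the LMI in (13) and
$$Y\succeq Y(H),\qquad x^\top Yx\le\tau\quad\text{for all }x\in\mathcal X .$$
The first condition is an LMI by a Schur complement. If $\mathcal X$ is the convex hull of finitely many points, the second need only be imposed at those points. If $\mathcal X=\{x_c+L\xi:|\xi|\le1\}$, the S-lemma turns it into
$$\operatorname{diag}(\nu I,\ \tau-\nu)\succeq[L\ \ x_c]^\top Y[L\ \ x_c],\qquad\nu\ge0 .$$
In both cases (13) is a semidefinite program.

### 4.2 Synthesis algorithm

**Algorithm 1.** *Input:* the problem data, a level $N$, and a margin $\zeta>0$.

1. Solve the Riccati equation and form $\mathcal C_N$ from (9).
2. Solve (13) and record the lower bound $J_N$.
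3. Replace $H_0$ by $H_0+\zeta I$.
4. Extend the isometry (17) by Lemma 3, and form the controller (18).
5. If that controller is not stabilizing, truncate it as in Appendix A.2.

Step 4 uses linear algebra and $n$ choices of a unit vector. At each choice, all but finitely many vectors work.

**Computational complexity.** The program has $O(n^2(N+1))$ variables, and the LMI in (13) has size $n(N+1)$. Since $K_*$ is admissible, $J_N\le J^\star\le J(K_*)$. For $\alpha>0$ and sufficiently small $\zeta$, the controller of step 4 is therefore within $\varepsilon$ of $J^\star$ once
$$N\ge\frac1{1-\gamma}\log\frac{8\alpha J(K_*)^2}{\varepsilon}.$$
Thus $N$ and the order of this controller grow only logarithmically in $1/\varepsilon$. We claim no bound on the order after step 5.

### 4.3 Absence of suboptimal local minima

We measure the distance between two controllers through their closed-loop responses, by $(\sum_k\|T_k-T_k'\|_F^2)^{1/2}$.

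**Proposition 2.** *If $\mathcal K$ is stabilizing and $J(\mathcal K)>J^\star$, then every neighbourhood of $\mathcal K$ contains a stabilizing controller, possibly of higher order, with a strictly smaller objective value.*

**Proof.** See Appendix B. ∎

## 5 Limits of variance reduction

### 5.1 Static versus dynamic feedback

Let $\lambda=\sup_N\|\mathcal C_N\|$. This is finite because $0\preceq\mathcal C_N\preceq\mathcal T_N(H^*)$ and $\sum_k\|PF^k\|<\infty$.

**Theorem 3.** *Under Assumption 1, for every $x$,*
$$\inf_{\mathcal K\ \text{stabilizing}}\operatorname{Var}[G^{\mathcal K}(x)]\le\beta\lambda^2\operatorname{Var}[|w|^2],$$
*whereas every admissible static gain $K$ satisfies*
$$\operatorname{Var}[G^K(x)]\ge4\gamma^2\lambda_{\min}(\Sigma)\,\lambda_{\min}(Q)^2\operatorname{dist}(Ax,\operatorname{im}B)^2. \tag{15}$$
*Suppose that $A\hat x\notin\operatorname{im}B$, and take $\mathcal X=\{s\hat x\}$ and $\alpha=s^2$. Then there is $c>0$ such that $J(K)\ge cs^2J^\star$ for all $s\ge1$ and all admissible static $K$.*

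**Proof.** The sequence $H=(\lambda I,0,0,\dots)$ lies in $\mathcal H$. Corollary 1 and Proposition 1 give the first bound.

For a static gain, the term $k=1$ of (7) is at least $4\gamma^2|\Sigma^{1/2}P_KA_Kx|^2$. We also have $P_K\succeq Q$ and $|A_Kx|\ge\operatorname{dist}(Ax,\operatorname{im}B)$. This proves (15).

In the last statement, the same $H$ gives $J^\star=O(s^2)$. By (15), $J(K)$ is bounded below by a positive multiple of $s^4$. ∎

With memory, the least achievable variance is thus bounded independently of the initial state. For static gains it grows quadratically in every direction that cannot be cancelled in one step.

### 5.2 A universal variance floor

The variance generated by the noise alone cannot be removed in the same way. Let
$$\varphi(M)=\operatorname{Var}[w^\top Mw]-2\operatorname{tr}(M\Sigma M\Sigma).$$

**Assumption 2.** $\varphi(M)\ge\varphi(M')$ whenever $M\succeq M'\succeq0$.

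Gaussian noise has $\varphi=0$. If $w=L\xi$ and $\xi$ has independent standardized coordinates, then $\varphi(M)=\sum_i(\mathbb E\xi_i^4-3)(L^\top ML)_{ii}^2$. Assumption 2 then holds when each kurtosis is at least three. This includes Laplace coordinates and Student-$t$ coordinates with more than four degrees of freedom.

**Theorem 4.** *Under Assumptions 1 and 2, every admissible controller and every initial state satisfy*
$$\operatorname{Var}[G^{\mathcal K}(x)]\ge\tfrac14\operatorname{Var}[G^{K_*}(0)].$$
*Consequently, if $\mathcal X=\{0\}$, then $J(K_*)\le4J^\star$ for every $\alpha\ge0$. As bounds valid for all plants, discount factors and weights $\alpha$, the constants $\frac14$ and $4$ are best possible. This remains true for Gaussian noise, a single input, $x=0$, and comparison with static stabilizing gains only.*

**Proof.** See Appendix C. ∎

**Remark 2.** Assumption 2 cannot simply be dropped. For $n=1$ and $w=\pm1$ with equal probabilities, Theorem 3 shows that the infimum of the variance is zero. The LQR variance is positive whenever $F\ne0$.

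## 6 Case study: a delayed actuator

Take
$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B=e_2,\quad Q=I,\quad R=1,\quad w\sim\mathcal N(0,\sigma^2I),\quad x=e_2 .$$
Then $K_*=0$, $P=\operatorname{diag}(1,1+\gamma)$ and $\Psi=1+\gamma+\gamma^2$. Moreover, $H_1^*=\sqrt\gamma\,e_1e_2^\top$ and $H^*_k=0$ for $k\ge2$. Writing coordinates as superscripts,
$$p_t(d)=n_1d^{(2)}_{t+1}+n_2d^{(1)}_{t+2},\qquad n_1=(1+\gamma)\sqrt{\gamma/\Psi},\quad n_2=\gamma/\sqrt\Psi .$$
By (15), every admissible static gain has variance at least $4\gamma^2\sigma^2$. This equals the LQR variance up to $O(\sigma^4)$, so static gains offer essentially no improvement when the noise is small.

Past disturbances can be recovered from the states. We may therefore use the stabilizing finite-memory controller
$$\eta_t=a\,d^{(2)}_{t-2}-b\,d^{(1)}_{t-1},\qquad ab=\sqrt\gamma . \tag{16}$$
By (8), it has $H_1=0$, and its nonzero return matrices are
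$$H_0=\operatorname{diag}(1+b^2,\ 1+\gamma+a^2),\quad H_2=-bn_1e_2e_1^\top,\quad H_3=\operatorname{diag}(-bn_2,\ an_1),\quad H_4=an_2e_1e_2^\top .$$
Proposition 1 gives
$$\operatorname{Var}[G]=2\beta\sigma^4\operatorname{tr}(H_0^2)+4\gamma^2\sigma^2(n_1^2+\gamma n_2^2)\big(\beta\sigma^2b^2+\gamma a^2(1+\beta\sigma^2)\big).$$
With $a^2=\sigma^{2/3}$ and $\sigma\to0$, the excess mean over the LQR tends to zero, while the variance is $O(\sigma^{8/3})$. Table 1 evaluates the formulas at one choice of parameters.

**Table 1.** Values for $\gamma=0.8$, $\sigma=0.01$, $a^2=0.05$ and $b^2=16$.

| Controller | Mean | Variance | $J$ for $\alpha=1000$ |
|---|---|---|---|
| LQR | $1.8011$ | $2.562\times10^{-4}$ | $2.0573$ |
| Any admissible static gain | $\ge1.8011$ | $\ge2.560\times10^{-4}$ | $\ge2.0571$ |
| Controller (16) | $1.8575$ | $2.435\times10^{-5}$ | $1.8819$ |

A rise of about 3% in the mean reduces the variance tenfold. The parameters $(a,b)$ and $(-a,-b)$ give the same objective value, and their midpoint is the LQR, which is worse. Hence the objective is not convex in the Youla parameter, which here is the filter from $d$ to $\eta$.

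**Remark 3.** Controller (16) lowers the variance by spending more effort after favourable disturbances. The mean–variance criterion rewards this because it is not monotone in the return. Problem (6) also places no limit on the undiscounted steady-state cost. Both features belong to the criterion and should be considered before a near-optimal controller is deployed.

## 7 Conclusion

We characterized, up to closure, the random returns attainable by linear time-invariant state feedback in discounted LQR. They form a convex set described by Toeplitz LMIs. For symmetric noise, this gives a global solution of the mean–variance problem over controllers of unrestricted order, including its worst-case version. Static gains can be worse by an unbounded factor. Under Gaussian noise, the variance cannot fall below one quarter of its LQR value at the origin.

It remains to find an equally explicit description under output feedback, to bound the order of near-optimal stabilizing controllers, and to incorporate constraints on the undiscounted cost.

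## Appendix A: Proof of Theorem 1

We begin with an extension lemma. Real spaces and maps are complexified when eigenvectors are discussed.

**Lemma 3.** *Let $\mathcal V$ be a finite-dimensional real inner product space, viewed as a subspace of $\mathcal W=\mathcal V\oplus\mathbb R^m$ with $m\ge1$. Let $U:\mathcal V_0\to\mathcal W$ be a linear isometry on a subspace $\mathcal V_0\subseteq\mathcal V$, and suppose that*
$$Uv=\omega v\ \text{ with }|\omega|=1\quad\Longrightarrow\quad v=0. \tag{P}$$
*Then $U$ extends to an isometry $v\mapsto(Ev,\Gamma v)$ from $\mathcal V$ to $\mathcal W$ with $\rho(E)<1$.*

**Proof.** Suppose first that $\mathcal V_0=\mathcal V$. Then $E$ is a contraction. An eigenvector of $E$ with a unimodular eigenvalue would satisfy $\Gamma v=0$ and violate (P). Hence $\rho(E)<1$. It therefore suffices to enlarge a proper subspace $\mathcal V_0$ by one dimension while keeping (P).

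Fix a unit vector $a\in\mathcal V$ orthogonal to $\mathcal V_0$. Let $\mathcal R$ be the orthogonal complement of $U\mathcal V_0$ in $\mathcal W$, and let $\Pi$ be the orthogonal projection onto $\mathcal R$. We have $\dim\mathcal R\ge m+1\ge2$. Each real unit vector $b\in\mathcal R$ defines an isometric extension by $a\mapsto b$. Call $b$ *bad* if this extension violates (P). We show that only finitely many $b$ are bad.

Let $U^\dagger:\mathcal W\to\mathcal V_0\subseteq\mathcal W$ be the adjoint of $U$. It is a contraction that vanishes on $\mathcal R$, and $U^\dagger U$ is the identity on $\mathcal V_0$. Suppose that $U^\dagger v=\omega v$ with $|\omega|=1$. Then $v\in\mathcal V_0$, and $|U^\dagger v|=|v|$ forces $v\in U\mathcal V_0$. Thus $v=UU^\dagger v=\omega Uv$, and (P) gives $v=0$. So $\rho(U^\dagger)<1$, and
$$\theta(\omega)=\omega\,\Pi(I-\omega U^\dagger)^{-1}a$$
is a real rational function with no poles in the closed unit disc. It satisfies $\theta(0)=0$.

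Let $b$ be bad, with eigenvector $v$ and unimodular eigenvalue $\omega$. By (P), $v\notin\mathcal V_0$. We can therefore normalize it as $v=a+v'$ with $v'\in\mathcal V_0$, so that
$$b+Uv'=\omega v .$$
Applying $U^\dagger$ gives $v-a=\omega U^\dagger v$, that is, $v=(I-\omega U^\dagger)^{-1}a$. Applying $\Pi$ then gives $b=\theta(\omega)$. Since $b$ is real, $\theta(\omega)=\theta(\bar\omega)=\theta(1/\omega)$.

If infinitely many $b$ were bad, this identity would hold at infinitely many points, and hence identically. Then $\theta$ would have no poles on the Riemann sphere and would be the constant $\theta(0)=0$. This contradicts $|b|=1$. The unit sphere of $\mathcal R$ is infinite, so a good choice of $b$ exists. ∎

### Appendix A.1: Exact realization

Let $D=\mathcal T_N(H)-\mathcal C_N\succ0$. Give $\mathcal V=\mathbb R^{n(N+1)}$ the inner product defined by $D$. By (9),
$$|d|_D^2=d^\top\mathcal T_N(H-H^*)d+\sum_{t\ge0}|p_t(d)|^2 .$$
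Let $\mathcal V_0=\{d\in\mathcal V:d_0=0\}$, and let $Sd=(d_1,\dots,d_N,0)$ be the left shift. For $d\in\mathcal V_0$, the Toeplitz form takes the same value at $d$ and $Sd$. Also, $p_t(Sd)=p_{t+1}(d)$. It follows that $|d|_D^2=|Sd|_D^2+|p_0(d)|^2$, so
$$U:\mathcal V_0\to\mathcal V\oplus\mathbb R^m,\qquad Ud=(Sd,\ p_0(d)) \tag{17}$$
is an isometry. It satisfies (P), because $d_0=0$ and $Sd=\omega d$ force $d=0$.

Let $(E,\Gamma)$ be the extension given by Lemma 3. Iterating $|d|_D^2=|Ed|_D^2+|\Gamma d|^2$ and using $\rho(E)<1$ gives
$$|d|_D^2=\sum_{t\ge0}|\Gamma E^td|^2,\qquad d\in\mathcal V .$$

Write $\iota a=(a,0,\dots,0)\in\mathcal V$ for $a\in\mathbb R^n$, and define a controller by
$$r_t=Er_{t-1}+\iota(\bar x_t-y_t),\qquad\bar u_t=K_*\bar x_t+\Psi^{-1/2}\Gamma r_t,\qquad y_{t+1}=\bar A\bar x_t+\bar B\bar u_t. \tag{18}$$
Its state $(r_{t-1},y_t)$ has dimension $n(N+2)$ and starts at zero. In the coordinates $(\bar x_t-y_t,\ r_{t-1},\ \bar x_t)$, the scaled closed-loop matrix is block triangular with diagonal blocks $0$, $E$ and $F$. The controller is therefore admissible. Since $\bar x_t-y_t=d_t$, it generates
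$$\eta_t=\sum_{s\le t}\Gamma E^{t-s}\iota d_s .$$

We claim that
$$\eta_t+p_t(d)=\Gamma E^td\qquad\text{for all }d\in\mathcal V,\ t\ge0 .$$
By linearity, we may assume that $d$ is supported at a single index $s$.

- If $t<s$, then $\eta_t=0$ and $E^td=S^td\in\mathcal V_0$. Hence $\Gamma E^td=p_0(S^td)=p_t(d)$.
- If $t\ge s$, then $p_t(d)=0$ and $E^sd=\iota d_s$. Hence $\Gamma E^td=\Gamma E^{t-s}\iota d_s=\eta_t$.

Substituting the claim into (10) gives, for all $d\in\mathcal V$,
$$d^\top\mathcal T_N(H^{\mathcal K})d=d^\top\mathcal C_Nd+|d|_D^2=d^\top\mathcal T_N(H)d .$$
The two symmetric matrices are thus equal, which proves part 2. ∎

### Appendix A.2: Approximation by stabilizing controllers

Fix a gain $K_s$ with $\rho(A+BK_s)<1$. For a square summable sequence of $m\times n$ matrices $M=(M_k)$, consider the input
$$\bar u_t=K_s\bar x_t+\sum_{k=0}^tM_kd_{t-k}. \tag{19}$$
Its closed-loop response is $T=T^s+\mathcal G*M$, where $*$ denotes convolution and the fixed sequences $T^s$ and $\mathcal G$ decay exponentially. Hence $M\mapsto T$ is affine and continuous in $\ell^2$.

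Let $\mathcal M$ be the set of $M$ for which $(\gamma^{-k/2}M_k)$ is the impulse response of a finite-dimensional system with spectral radius below one. This is a linear space that is closed under delays and contains all finitely supported sequences. For $M\in\mathcal M$, we implement (19) by recovering $d_t=\bar x_t-y_t$ as in (18). The unscaled closed-loop eigenvalues are those of $A+BK_s$, those of the filter, and zero. The controller is therefore stabilizing.

Given an admissible $\mathcal K$, let $M$ be its closed-loop impulse response from $d$ to $\bar u-K_s\bar x$. Then $M\in\ell^2$, and (19) reproduces the response $T$ of $\mathcal K$. If $\mathcal K$ is stabilizing, then $M\in\mathcal M$.

Truncating $M$ after $j$ terms gives stabilizing controllers $\mathcal K_j$ whose responses converge to $T$ in $\ell^2$. By the Cauchy–Schwarz inequality, their return matrices converge uniformly in $k$. This proves part 3. ∎

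## Appendix B: Proof of Proposition 2

Choose a stabilizing $\mathcal K'$ with $J(\mathcal K')<J(\mathcal K)$. Let $T$ and $T'$ be the two responses, and put $\Delta=T'-T$. For $0<\tau<1$ and $\ell\ge1$, define
$$T_k^{\tau,\ell}=T_k+\tau\Delta_k+\sqrt{\tau(1-\tau)}\,\Delta_{k-\ell}.$$
By the properties of $\mathcal M$ in Appendix A.2, this is the response of a stabilizing controller. Its distance from $\mathcal K$ is $O(\sqrt\tau)$, uniformly in $\ell$.

In each return matrix, the cross terms between $T+\tau\Delta$ and the delayed copy of $\Delta$ tend to zero as $\ell\to\infty$. Since $\tau^2+\tau(1-\tau)=\tau$, the remaining terms sum to $(1-\tau)H_k^{\mathcal K}+\tau H_k^{\mathcal K'}$. By Lemma 2 and convexity of the objective in $H$, the objective values converge to a limit of at most
$$(1-\tau)J(\mathcal K)+\tau J(\mathcal K')<J(\mathcal K).$$
Taking $\tau$ small and then $\ell$ large completes the proof. ∎

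## Appendix C: Proof of Theorem 4

### Appendix C.1: The lower bound

Let $H=H^{\mathcal K}$. By (7),
$$V_\infty(H,x)\ge V_\infty(H,0)=V^g(H)+\beta\varphi(H_0),$$
where
$$V^g(H)=2\beta\Big(\operatorname{tr}(H_0\Sigma H_0\Sigma)+2\sum_{k\ge1}\gamma^k\operatorname{tr}(H_k^\top\Sigma H_k\Sigma)\Big). \tag{20}$$
Since $H_0\succeq\mathcal C_0=P$, Assumption 2 gives $\varphi(H_0)\ge\varphi(P)\ge\varphi(0)=0$. It remains to prove that $V^g(H^*)\le4V^g(H)$.

Fix $N$. Let $Z:\mathbb R^{nN}\to\ell^2$ map $(\xi_1,\dots,\xi_N)$ to the response $z$ under $\mathcal K$, where $d_s=\gamma^{s/2}\Sigma^{1/2}\xi_s$ for $1\le s\le N$ and $d_s=0$ otherwise. Define $Z_*$ in the same way for the LQR. For $s\ge r$, the $(s,r)$ block of $Z^\top Z$ is $\gamma^{(s+r)/2}\Sigma^{1/2}H_{s-r}\Sigma^{1/2}$. Hence, as $N\to\infty$,
$$2\|Z^\top Z\|_F^2\to V^g(H),\qquad2\|Z_*^\top Z_*\|_F^2\to V^g(H^*).$$

Consider $\Lambda=Z_*^\top(Z-Z_*)$. A column in block $r$ of $Z-Z_*$ is the response to zero disturbance and to some $\eta$ that vanishes before time $r$. A column in block $s$ of $Z_*$ is the response to $\eta=0$ and to some $d$ supported at $s$. By (8), their inner product is $\sum_t\eta_t^\top p_t(d)$. This vanishes for $r\ge s$, because $p_t(d)=0$ for $t\ge s$. Thus $\Lambda$ is strictly block triangular, and $\operatorname{tr}(\Lambda^2)=0$.

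Let $\Omega=Z_*^\top Z_*$, and split $Z_*^\top Z=\Omega+\Lambda$ into its symmetric part $S_1$ and antisymmetric part $S_2$. Then
$$0=\operatorname{tr}(\Lambda^2)=\|S_1-\Omega\|_F^2-\|S_2\|_F^2 .$$
It follows that $\|\Omega\|_F\le\|S_1\|_F+\|S_2\|_F\le\sqrt2\,\|Z_*^\top Z\|_F$. By the Cauchy–Schwarz inequality,
$$\|\Omega\|_F^2\le2\operatorname{tr}(Z_*Z_*^\top ZZ^\top)\le2\|\Omega\|_F\,\|Z^\top Z\|_F .$$
Hence $\|\Omega\|_F^2\le4\|Z^\top Z\|_F^2$, and letting $N\to\infty$ proves the variance bound.

Since $H_0\succeq P$, the LQR also minimizes the mean. Thus $J(K_*)\le4J^\star$ when $\mathcal X=\{0\}$. ∎

### Appendix C.2: Sharpness

For $f\in\mathbb R^n$, let $\hat f(\vartheta)=\sum_kf_ke^{ik\vartheta}$. Let $\|\cdot\|_4$ be the $L^4$ norm for normalized measure on the circle. The next lemma is classical, and we include its short proof.

**Lemma 4.** *For every $\varepsilon>0$ there are integers $1\le\ell<n$ and a vector $f\in\mathbb R^n$ whose head $f^\circ=(f_1,\dots,f_\ell,0,\dots,0)$ satisfies $\|\widehat{f^\circ}\|_4^4>(4-\varepsilon)\|\hat f\|_4^4$.*

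**Proof.** For $0<s<1/4$, the function $g(\omega)=\big((1+\omega)/(1-\omega)\big)^s$ lies in the Hardy space $H^4$ of the unit disc. It has real Taylor coefficients, $g(0)=1$, and boundary argument $\pm\pi s/2$.

Put $h=g-\cos(\pi s)(\bar g-1)$. The part of $h$ with nonnegative frequencies is $g$. On the circle, $|g-\cos(\pi s)\bar g|=\sin(\pi s)|g|$, so
$$\|h\|_4\le\sin(\pi s)\|g\|_4+1 .$$
As $s\uparrow1/4$, we have $\|g\|_4\to\infty$ and $\sin^4(\pi s)\to1/4$. Hence $\|g\|_4^4>(4-\varepsilon)\|h\|_4^4$ for some $s$.

Fejér means converge in $L^4$, so the same inequality holds for the Fejér means of $g$ and $h$ of some degree $j\ge1$. Let $f$ list the coefficients of the mean of $h$, from frequency $j$ down to $-j$. Take $n=2j+1$ and $\ell=j+1$. ∎

Take $n,\ell,f$ from Lemma 4. Let $A$ be the shift with $(Ax)_i=x_{i+1}$ for $i<n$ and $(Ax)_n=0$. For $\delta>0$, set
$$B=e_\ell,\qquad Q=e_1e_1^\top+\delta I,\qquad R=\delta,\qquad w\sim\mathcal N(0,\ ff^\top+\delta I).$$
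The static gain $K=0$ is stabilizing. We compare it with the LQR, first letting $\delta\to0$ with $\gamma$ fixed. The return matrices are unchanged if we use $z_t=(\bar x_t^{(1)},\sqrt\delta\,\bar x_t,\sqrt\delta\,\bar u_t)$ as the output.

For $K=0$, the first row of $T_k$ is $\gamma^{k/2}e_{k+1}^\top$ for $k<n$ and zero afterwards. The other rows tend to zero in $\ell^2$.

The input takes $\ell$ steps to reach the first coordinate. For every controller, the first row of $T_k$ is therefore $\gamma^{k/2}e_{k+1}^\top$ when $k<\ell$. Let $T^\circ$ consist of these rows, with zeros elsewhere. Then
$$\operatorname{tr}H_0=\|T^\circ\|_{\ell^2}^2+\|T-T^\circ\|_{\ell^2}^2 .$$
The gain $K^\circ=-e_{\ell+1}^\top$ makes $A+BK^\circ$ nilpotent with zero $\ell$-th row. For this gain the last term is $O(\delta)$. The LQR minimizes $\operatorname{tr}H_0$, so its response also tends to $T^\circ$ in $\ell^2$.

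In both cases the return matrices converge uniformly in $k$, and $\Sigma\to ff^\top$. By (20),
$$\lim_{\delta\to0}\frac{\operatorname{Var}[G^{K_*}(0)]}{\operatorname{Var}[G^{0}(0)]}=\frac{\Phi_\gamma(f^\circ)}{\Phi_\gamma(f)},$$
where
$$\Phi_\gamma(f)=h_0^2+2\sum_{k\ge1}\gamma^kh_k^2,\qquad h_k=\sum_{j\ge0}\gamma^{j+k/2}f_{j+1}f_{j+k+1},$$
and $f_i=0$ for $i>n$. These sums are finite. As $\gamma\to1$, Parseval's identity gives $\Phi_\gamma(f)\to\|\hat f\|_4^4$, and likewise for $f^\circ$.

The variance ratio therefore exceeds $4-\varepsilon$ for some $\gamma<1$ and $\delta>0$. For these data and $\mathcal X=\{0\}$, the ratio of the two objective values tends to the variance ratio as $\alpha\to\infty$. Both constants are thus sharp. ∎
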